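# MetaGater Revisited: A Short Convergence Proof via Square-Summable Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated meta-learning algorithm of MetaGater (Lin et al., 2020) is an accelerated proximal gradient method with inexact gradients. Its convergence analysis follows Ghadimi and Lan, coupling two proximal updates in a weighted recursion. In this work, we show that neither the coupling nor the weights are needed. Momentum and inexact local solutions both shift the starting point of an exact proximal gradient step, so a single one-step inequality can be summed directly. The resulting proof is self-contained and puts no condition on the auxiliary step size. The original theorem is false as printed, because its statement omits four conditions on which its proof relies. Under these conditions we obtain the printed bound with the same constants and without its third term, and we show by counterexamples that none of the four can be dropped. We also prove a corrected bound that holds under the printed hypotheses alone.

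## 1. Introduction

Federated meta-learning trains a shared initialization across many nodes, so that a new task can be learned from it in a few steps. MetaGater [1] does this for a backbone network and a channel gating module together, which leads to a non-convex and non-smooth problem. The main theorem of [1] bounds the smallest squared gradient mapping in $T$ communication rounds by $O(1/T)$ plus a multiple of the average local error.

The existing analysis has two drawbacks. 1) *Heavy machinery.* It rests on six lemmas, four of them quoted. It combines the optimality conditions of two proximal updates, compares with a minimizer in every round, and unrolls a recursion with quadratically growing weights. These tools were designed to give acceleration on convex problems, which the theorem does not claim. 2) *Unstated conditions.* The statement leaves out conditions used in the proof, and it fails without them.

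We take a more direct route. *On a bounded domain, momentum moves the iterate of round $t$ by only $O(1/t)$, and these displacements are square-summable.* An inexact local solution adds one more displacement of the same kind.

Our contributions are as follows.

(1) We prove the convergence theorem by one unweighted telescoping sum. The only property of the auxiliary sequence that we use is boundedness.

(2) We bound the sum of the squared gradient mappings, rather than their minimum, for arbitrary auxiliary step sizes. The bound of [1], with its constants, follows under the four missing conditions.

(3) We give a counterexample for each of these conditions, and a bound that needs none of them.

## 2. Related Work

**Accelerated methods for non-convex problems.** With exact gradients, the algorithm of [1] is Algorithm 2 of Ghadimi and Lan [2], and the proof in [1] adapts their Theorem 2. Liang, Monteiro and Sim [3] analyze a FISTA-type variant, also by a weighted recursion. Our one-step estimate (6) is the standard proximal gradient inequality [4], and (5) is a variant of it with a different remainder bound. Wen, Chen and Pong [5, Lemma 3.1] apply the non-convex form of this inequality at the previous iterate, as we do, for a different extrapolation scheme. Treating inertia as a summable error is an old idea in the convex setting; see Alvarez and Attouch [6].

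**Meta-learning with Moreau envelopes.** The objective comes from Zhou et al. [7]. Mishchenko, Hanzely and Richtárik [8, Lemma 1] give the smoothness constants of the envelope in both the convex and non-convex cases. They also handle inexactness through iterates that exist only in the analysis, following Mania et al. [9]. Our Lemma 1 is known from [1, 7, 8], and we prove it for completeness.

The closest argument we know is Theorem 1(a) of [2], which is also an unweighted descent argument. There are two differences. 1) That result concerns smooth unconstrained problems with exact gradients. 2) It controls the momentum through past gradients, which ties the two step sizes together. We control it through the diameter of the domain, which leaves the auxiliary step size free. Our argument does not give the accelerated convex rates of [2], and neither does the theorem of [1].

## 3. Methodology

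In this section, we recall the problem and the algorithm of [1], and then introduce the sequence on which our proof is based.

### 3.1 Problem formulation

As in the analysis of [1], let $w\in\mathbb R^n$ collect the gating and backbone parameters. Node $i\in\{1,\dots,N\}$ has a loss $f_i$, and $H$ is a regularizer. The objective is $F=G+H$, where

$$
G(w)=\frac1N\sum_{i=1}^N\min_v G_i(v;w),\qquad G_i(v;w)=f_i(v)+\frac\lambda2\|v-w\|^2 .
$$

Stationarity is measured by the gradient mapping

$$
\mathcal Q_\beta(w)=\frac1\beta\Big[w-\operatorname{prox}_{\beta H}\big(w-\beta\nabla G(w)\big)\Big],
$$

where $\operatorname{prox}_{\beta H}(x)=\arg\min_u\{H(u)+\|u-x\|^2/(2\beta)\}$.

### 3.2 The federated meta-learning algorithm

Fix step sizes $\beta_t,\eta_t>0$ and tolerances $\xi_t\ge0$, and let $\alpha_t=2/(t+1)$.

> **Algorithm 1** [1]. Set $w_0^{ag}=w_0$. For $t=1,\dots,T$:
>
> 1. Form $w_t^{pr}=\alpha_tw_{t-1}+(1-\alpha_t)w_{t-1}^{ag}$.
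> 2. Each node returns $\tilde w_t^i$ with $\|\nabla_vG_i(\tilde w_t^i;w_t^{pr})\|^2\le\xi_t$.
> 3. Form $g_t=\frac\lambda N\sum_i(w_t^{pr}-\tilde w_t^i)$.
> 4. Set $w_t=\operatorname{prox}_{\eta_tH}(w_{t-1}-\eta_tg_t)$ and $w_t^{ag}=\operatorname{prox}_{\beta_tH}(w_t^{pr}-\beta_tg_t)$.
>
> Output $w_T^{pr}$.

### 3.3 The exact proximal points

We follow the points that an exact gradient would have produced, and place a minimizer $w^*$ of $F$ at the start of this sequence:

$$
p_0=w^*,\qquad p_t=\operatorname{prox}_{\beta_tH}\big(w_t^{pr}-\beta_t\nabla G(w_t^{pr})\big)\quad(t\ge1).
$$

The quantity to be bounded is $Q_t:=\mathcal Q_{\beta_t}(w_t^{pr})=(w_t^{pr}-p_t)/\beta_t$. We will bound $\|Q_t\|^2$ in terms of $F(p_{t-1})-F(p_t)$ and the displacement $\|w_t^{pr}-p_{t-1}\|$. The function values add up to $F(w^*)-F(p_T)\le0$, so only the displacements remain.

## 4. Theoretical Analysis

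We work under the assumptions of [1], with $\lambda>\rho>0$ throughout.

**Assumption 1.** Each $f_i$ is twice differentiable, and $\nabla f_i$ is $\rho$-Lipschitz.

**Assumption 2.** $H$ is proper, closed and convex. The ball $\{\|w\|\le M\}$ contains $w_0$ and $\operatorname{dom}H$, and hence every output of the proximal operator.

Define

$$
L=\frac{\lambda\rho}{\lambda+\rho},\qquad \mu=\frac{\lambda\rho}{\lambda-\rho},\qquad \delta_t=g_t-\nabla G(w_t^{pr}).
$$

**Lemma 1.** *Under Assumption 1, $G$ is twice differentiable and $-\mu I\preceq\nabla^2G\preceq LI$. In particular, $\nabla G$ is $\mu$-Lipschitz. Moreover, $\|\delta_t\|^2\le\lambda^2\xi_t/(\lambda-\rho)^2$.*

Since $F$ is proper and closed with bounded domain, a minimizer $w^*$ exists. We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let the $\eta_t>0$ be arbitrary. Put*

$$
E_T=\|w^*\|^2+2M^2+\frac{\lambda^2}{(\lambda-\rho)^2}\sum_{t=1}^{T-1}\beta_t^2\xi_t .
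$$

*(a) Let $\ell>0$ be any Lipschitz constant of $\nabla G$, for example $\ell=\mu$. If $\frac1{2\ell}\le\beta_t\le\frac1\ell$ for all $t$, then*

$$
\sum_{t=1}^T\|Q_t\|^2\le24\,\ell^2E_T. \tag{1}
$$

*(b) If $0<\beta_t<1/L$ for all $t$, then*

$$
\sum_{t=1}^T\beta_t(1-L\beta_t)\|Q_t\|^2\le\frac{14}3\Big(\mu+\max_{t\le T}\frac1{\beta_t}\Big)E_T. \tag{2}
$$

To compare, Theorem 1 of [1] assumes that

$$
\beta_t<1/L,\qquad \alpha_t\eta_t\le\beta_t,\qquad t\,(1/\eta_t-1)\ \text{is non-increasing}, \tag{3}
$$

where we have substituted the value $t$ for the ratio $\alpha_t/\Gamma_t$ used there. It asserts that

$$
\min_{t\le T}\|Q_t\|^2\le\frac{24L\lambda^2\sum_{t=1}^T\xi_t}{T(\lambda-\rho)^2}+\frac{24L^2(\|w^*\|^2+2M)}{T}+\frac{C\|w_0-w^*\|^2}{T^2(T+1)}, \tag{4}
$$

with $C=24L(1/\eta_1-1)$. The following conditions are missing from that statement.

- **(i) $\nabla G$ is $L$-Lipschitz.** Lemma 1 of [1] asserts this, but in general $L$ bounds the curvature only from above. By Appendix B, (i) holds whenever $\nabla^2f_i\succeq-\frac{\lambda\rho}{\lambda+2\rho}I$ for all $i$, which allows non-convex losses.
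- **(ii) $\beta_t\ge1/(2L)$.** The last display of the proof in [1] uses the constant obtained for $\beta_t=1/(2L)$.
- **(iii) $\beta_t\le1$.** This is invoked at the end of the proof of Lemma 7 of [1].
- **(iv) $M\le1$.** The proof in [1] bounds squared norms by $M$ instead of $M^2$.

**Corollary 1** (Theorem 1 of [1], with the missing conditions). *Under Assumptions 1 and 2, (3) and (i)–(iv), the bound (4) holds, even without its third term. If (iv) is dropped, the same is true with $2M^2$ in place of $2M$.*

*Proof.* Apply (1) with $\ell=L$ and divide by $T$. Use $L\beta_t^2\le1$ in the error term, and $M^2\le M$ if (iv) holds. The third term of (4) is non-negative because $\eta_1\le\beta_1\le1$. ∎

Part (b) needs none of (i)–(iv) and covers every instance allowed in [1]. In particular, if the $\beta_t$ stay in a compact subinterval of $(0,1/L)$, then

$$
\min_{t\le T}\|Q_t\|^2=O\Big(\frac1T+\frac1T\sum_{t\le T}\xi_t\Big)
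$$

for all losses satisfying Assumption 1. This is the $O(\epsilon^{-1})$ communication complexity claimed in [1]. If also $\sum_t\xi_t<\infty$, then $\sum_t\|Q_t\|^2<\infty$. Hence the gradient mapping $Q_T$ at the actual output tends to zero. Summing over $T/2<t\le T$ also gives $\min_{t\le T}\|Q_t\|^2=o(1/T)$.

## 5. Counterexamples

In this section, we ask whether any of (i)–(iv) can be removed from Corollary 1. Each example below satisfies all the hypotheses printed in [1] and three of the four conditions, yet violates (4).

### 5.1 Setup

Take $N=1$, $\xi_t=0$ and $\eta_t=\beta_t$. By induction, $w_t^{ag}=w_t$ and $w_t^{pr}=w_{t-1}$, so Algorithm 1 is plain proximal gradient descent. In every example, $t(1/\eta_t-1)$ is constant or decreasing, as (3) requires. Except in Section 5.2, we obtain a prescribed value of $L$ by taking $\lambda=3L$ and $\rho=3L/2$.

### 5.2 Impact of negative curvature

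Here only (i) fails. Let $H$ be the indicator function of the probability simplex in $\mathbb R^{11}$. Take $M=1$, $w_0=e_1$, $\beta_t=1$ and $T=10$. Set

$$
A=\sum_{j=1}^{10}5^j(e_j+2e_{j+1})(e_j+2e_{j+1})^\top,\qquad \frac1\rho=1+\frac1{2\|A\|},\qquad \frac1\lambda=1-\frac1{2\|A\|}.
$$

Then $\lambda>\rho$, $L=1/2$ and $C=0$. The loss $f_1(w)=-\frac\lambda2w^\top A(\lambda I+A)^{-1}w$ has a Hessian of norm $(1/\|A\|+1/\lambda)^{-1}=\rho$. The minimizer of $G_1(\cdot\,;w)$ is $w+Aw/\lambda$, so $\nabla G(w)=-Aw$. We have

$$
e_1+Ae_1=6e_1+10e_2,\qquad e_t+Ae_t=e_t+5^{t-1}(2e_{t-1}+9e_t+10e_{t+1})\quad(2\le t\le10).
$$

In each case, coordinate $t+1$ exceeds every other coordinate by at least $1$, so the projection onto the simplex is $e_{t+1}$. Thus $w_t=e_{t+1}$ and $\|Q_t\|^2=2$ for all $t\le10$. The right side of (4) is at most $18/10$.

### 5.3 Impact of the step size

Let $f_1(w)=w$ on $\mathbb R$, let $H$ be the indicator function of $[-1,1]$, and take $M=w_0=1$. Then $\nabla G=1$ and $w^*=-1$.

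To violate only (ii), take $L=1/2$, $T=100$ and $\beta_t=t/(t+T^2)$. Since $\sum_{t\le T}\beta_t<1$, the projection never acts, and $Q_t=1$ for all $t\le T$. The right side of (4) is $18/100+48/101<1$.

To violate only (iii), take $L=1/4$, $T=1$ and $\beta_t=2$. The right side of (4) is $9/2-6<0$.

### 5.4 Impact of the radius

Here only (iv) fails. Take $f_1=0$, $L=1/2$, $\beta_t=1$, $T=1$ and $M=w_0=13$. Let $H(w)=13|w|$ on $[-13,13]$ and $H=+\infty$ elsewhere. Then $w_1=w^*=0$ and $Q_1^2=169$, while the right side of (4) is $156$.

## 6. Conclusion

In this work, we proved the convergence of the MetaGater algorithm by treating momentum and local errors as displacements of an exact proximal gradient step. One telescoping sum gives the bound of [1] under the conditions missing from its statement, and a corrected bound without them. The argument applies unchanged to any auxiliary sequence $w_t$ that stays in the ball of radius $M$.

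# Appendix

## A. Auxiliary Lemma

The following lemma concerns a single exact step. Inequality (5) gives part (a) of Theorem 1, and (6) gives part (b).

**Lemma 2.** *Let $z\in\mathbb R^n$, $u\in\operatorname{dom}H$, $\beta>0$ and $p=\operatorname{prox}_{\beta H}(z-\beta\nabla G(z))$. Let $\ell>0$ be a Lipschitz constant of $\nabla G$, and put $b=\ell\beta$. Then*

$$
\Big(b-\frac{b^3}2\Big)\|\mathcal Q_\beta(z)\|^2\le2\ell\,[F(u)-F(p)]+\ell^2\Big(\frac1b+\frac b2\Big)\|z-u\|^2, \tag{5}
$$

$$
\beta(1-L\beta)\|\mathcal Q_\beta(z)\|^2\le2\,[F(u)-F(p)]+\Big(\mu+\frac1\beta\Big)\|z-u\|^2. \tag{6}
$$

## B. Proof of Lemma 1

The function $G_i(\cdot\,;w)$ is $(\lambda-\rho)$-strongly convex. Its minimizer $v_i(w)$ is the unique solution $v$ of $v+\nabla f_i(v)/\lambda=w$. Since $\rho<\lambda$, this equation shows that $v_i$ is Lipschitz. By the rule for differentiating an inverse, $v_i$ has derivative $\lambda(\lambda I+S)^{-1}$, where $S=\nabla^2f_i(v_i(w))$.

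As $\nabla_vG_i$ vanishes at $v_i(w)$, the function $w\mapsto G_i(v_i(w);w)$ has gradient $\lambda(w-v_i(w))$, and hence Hessian $\lambda S(\lambda I+S)^{-1}$. Each eigenvalue of this Hessian has the form $\lambda\sigma/(\lambda+\sigma)$, where $\sigma\in[-\rho,\rho]$ is an eigenvalue of $S$. This expression increases from $-\mu$ to $L$ on $[-\rho,\rho]$, and equals $-L$ at $\sigma=-\lambda\rho/(\lambda+2\rho)$. Averaging over $i$ gives the curvature bounds, and also the sufficient condition for (i).

Finally, $\delta_t=\frac\lambda N\sum_i\big(v_i(w_t^{pr})-\tilde w_t^i\big)$. Strong convexity gives $\|v_i(w_t^{pr})-\tilde w_t^i\|\le\sqrt{\xi_t}/(\lambda-\rho)$, and the bound on $\delta_t$ follows. ∎

## C. Proof of Lemma 2

Write $r=\|z-p\|=\beta\|\mathcal Q_\beta(z)\|$, $d=\|z-u\|$ and $s=\|p-u\|$. Since $(z-p)/\beta-\nabla G(z)\in\partial H(p)$ and $2\langle z-p,p-u\rangle=d^2-r^2-s^2$, we have

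$$
2\beta\,[F(p)-F(u)]\le d^2-r^2-s^2+2\beta R,\qquad R:=G(p)-G(u)-\langle\nabla G(z),p-u\rangle. \tag{7}
$$

For $\tau\in[0,1]$, the point $u_\tau=\tau p+(1-\tau)u$ lies within distance $\tau r+(1-\tau)d$ of $z$. Therefore

$$
R=\int_0^1\langle\nabla G(u_\tau)-\nabla G(z),\,p-u\rangle\,d\tau\le\frac\ell2(r+d)s,
$$

and so

$$
2\beta R-s^2\le b(r+d)s-s^2\le\frac{b^2}4(r+d)^2\le\frac{b^2}2(r^2+d^2).
$$

Substituting this into (7) and multiplying by $\ell/\beta$ gives (5).

For (6), expand $G(p)$ and $G(u)$ around $z$ and use Lemma 1 to get $2R\le Lr^2+\mu d^2$. Substitute this into (7), drop $-s^2$, and divide by $\beta$. ∎

## D. Proof of Theorem 1

We first bound the displacements $d_t=\|w_t^{pr}-p_{t-1}\|$. Since $w_1^{pr}=w_0$, we have $d_1\le M+\|w^*\|$. For $t\ge2$, the non-expansiveness of the proximal operator gives

$$
d_t\le\alpha_t\|w_{t-1}-w_{t-1}^{ag}\|+\|w_{t-1}^{ag}-p_{t-1}\|\le\frac{4M}{t+1}+\beta_{t-1}\|\delta_{t-1}\|.
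$$

Apply $(x+y)^2\le\frac{14}{11}x^2+\frac{14}3y^2$ to each of these bounds. This is the Cauchy–Schwarz inequality, with weights chosen to reproduce the constant of [1]. Since

$$
1+\sum_{t\ge2}\frac{16}{(t+1)^2}=\frac{8\pi^2}3-19<\frac{22}3,
$$

Lemma 1 yields

$$
\sum_{t=1}^Td_t^2\le\frac{14}{11}\cdot\frac{22}3M^2+\frac{14}3\Big(\|w^*\|^2+\sum_{t=1}^{T-1}\beta_t^2\|\delta_t\|^2\Big)\le\frac{14}3E_T. \tag{8}
$$

Now apply Lemma 2 with $z=w_t^{pr}$, $u=p_{t-1}$ and $\beta=\beta_t$, so that $p=p_t$, and sum over $t=1,\dots,T$. The function values telescope to $F(w^*)-F(p_T)\le0$.

(a) On $[\frac12,1]$, the concave function $b-b^3/2$ is at least $\frac7{16}$ and the convex function $1/b+b/2$ is at most $\frac94$, as one checks at the endpoints. Hence (5) and (8) give

$$
\sum_{t=1}^T\|Q_t\|^2\le\frac{16}7\cdot\frac94\cdot\frac{14}3\,\ell^2E_T=24\,\ell^2E_T .
$$

(b) In the same way, (6) gives $\sum_t\beta_t(1-L\beta_t)\|Q_t\|^2\le\sum_t(\mu+1/\beta_t)\,d_t^2$, and (2) follows from (8). ∎
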